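# When Threats Wear Out

Claude

*Autonomous unpublished manuscript*

### Replicator Learning, Log-Barrier Learning, and a Sharp Threshold for the Folk Theorem

**Abstract.** The $q$-replicator family contains the replicator dynamics ($q=1$) and the log-barrier dynamics ($q=2$). We ask whether the exponent $q$ affects which payoffs can be learnt in a repeated game by agents who mix over finite-recall strategies. It does, with a sharp threshold at $q=2$. For $0<q<2$, every strict equilibrium is locally learnable from noisy gradients, and the Folk Theorem holds down to the mixed minmax values. For $q\ge2$ the Folk Theorem fails. In a Cournot oligopoly with $n$ patient firms, no pure strategy profile is locally learnable once recall exceeds $n$. For two players we also determine, up to ties, which pure strict equilibria can retain a fully mixed trajectory when $q\ge2$. Their punishments must be best replies to a tremble that the dynamics generate themselves.

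## 1 Introduction

Pricing algorithms can learn to support high prices with punishments (Calvano et al., 2020). Once learning settles, those punishments are almost never carried out. A gradient learner revises a punishment only to the extent that an opponent still provokes it. The survival of collusion therefore depends on whether deviations disappear before the threats against them wear out.

Ashkenazi-Golan, Mergoni Cecchelli, Plumb and Possnig (2024), henceforth AMPP, study agents who adjust a probability distribution over finite-recall strategies by the $q$-replicator dynamics. They state a Folk Theorem for every $q\ge0$: each feasible payoff above the pure minmax values is approximated by an equilibrium whose outcome attracts nearby learning trajectories. In a one-shot game, $q$ affects only the speed of convergence to a strict equilibrium. We ask whether, in a repeated game, it affects *which payoffs* can be learnt.

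For $q>1$, an unprofitable deviation has weight of order $\tau^{-1/(q-1)}$ after learning time $\tau$. This is integrable exactly when $q<2$. Below that value, threats are tested a finite amount in total. From that value on, the total is infinite. We obtain three results from this distinction.

1. **For $0<q<2$ the Folk Theorem holds in a stronger form.** Every strict equilibrium is learnable, whether or not it is subgame-perfect. All feasible payoffs above the *mixed* minmax values are approximated, with no dimensionality condition (Theorems 4.2 and 4.3).

2. **For $q\ge2$ it fails.** In a Cournot oligopoly with $n$ patient firms, no pure profile with recall greater than $n$ is learnable. In every two-player game, patient agents with a few periods of spare recall can learn a payoff above the pure minmax values only if it gives both of them their maximal reward (Theorem 4.4 and Corollary 4.5).

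3. **The failure extends to fully mixed initial conditions.** With two players and $q\ge2$, the dynamics impose a refinement in which each deviation is weighted by an inverse power of its loss (Theorem 5.2). In a Bertrand duopoly with long recall, this excludes every pure strict equilibrium whose incentives are not exponentially small in the recall (Theorem 5.3).

### 1.1 Relation to the Literature

We use the mixed-strategy model of AMPP, who build on Barlo et al. (2016) and Giannou et al. (2022). Our results show that their $q$-replicator Folk Theorem for this model is false for $q\ge2$. For $0<q<2$ we strengthen its conclusion by a different argument. A later revision of AMPP moves to behavioural strategies and, for $q>0$, assumes essentially strict incentives at every history. Our negative results do not contradict that revision. Our positive result removes its off-path assumption when $q<2$ (Proposition 6.1).

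The closest general stability results concern whole faces of the strategy space. A face is asymptotically stable when it is closed under better replies, whatever the regulariser (Ritzberger and Weibull, 1995; Boone and Mertikopoulos, 2023; Abbadi et al., 2026). The face of profiles that generate a collusive path typically lacks this property, because it contains profiles that never punish. These results therefore do not decide what happens near a given equilibrium in the face.

Several ingredients come from earlier work.

- The dynamics, their score representation and their extinction rates are in Mertikopoulos and Sandholm (2016, 2018).
- The replicator dynamics are known to preserve incredible threats (Gale et al., 1995; Cressman and Schlag, 1998). The role of non-summable experimentation appears in Fudenberg and Kreps (1995) and Laroche and Tachet des Combes (2021).
- Our destabilising strategies use the secret handshake of Robson (1990), and form an indirect invasion in the sense of García and van Veelen (2016). They also resemble the commitment types of Aumann and Sorin (1989) and Evans and Thomas (1997).
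- Trembles that decrease with their cost go back to Myerson (1978) and van Damme (1987).

In our setting the invasion needs no random drift, recurring mutation or permanent commitment type. It is completed by the deterministic learning rule from an arbitrarily small perturbation. To our knowledge, the threshold for the Folk Theorem and the refinement of Section 5 are new.

## 2 The Game Model

The stage game has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_i$ with $|A_i|\ge2$, and rewards $R_i:A\to[0,1]$, where $A=\prod_iA_i$. Rewards in the examples are understood to be rescaled to $[0,1]$. A payoff vector is *feasible* if it lies in the convex hull of $R(A)$.

### 2.1 The Repeated Game

Monitoring is perfect, the discount factor is $\delta\in(0,1)$, and players recall $\ell\ge1$ periods. The set of histories is $H=\bigcup_{k=0}^{\ell}A^k$. We write $f(h,a)$ for the last $\ell$ entries of the word $ha$, or all of it if it is shorter. A history of length less than $\ell$ is a complete record, so it can occur in only one period.

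Player $i$'s pure strategies form the set $E_i=A_i^H$. The space of mixed profiles is $\Pi=\prod_i\Delta(E_i)$, with the Euclidean norm. Each player draws a pure strategy once, before play starts, and payoffs are
$$V_i(\pi)=(1-\delta)\,\mathbb E_\pi\sum_{s\ge1}\delta^{s-1}R_i(a^s).$$

## 3 Solution Concepts

Suppose that $\pi^*\in\Pi$ generates a single play $(a^1,a^2,\dots)$ with probability one. We call this play its *path*, and let $P\subseteq H$ be the set of histories that it visits. The *length* of the path is the least $\Lambda$ such that, for some $1\le p\le\Lambda$, we have $a^s=a^{s-p}$ for all $s>\Lambda$.

A pure strategy is *conforming* if it chooses the path's action at every history in $P$, and *deviating* otherwise. These strategies form the sets $C_i$ and $D_i$. The profiles with the same path as $\pi^*$ make up the face
$$\Psi(\pi^*)=\prod_i\Delta(C_i).$$

**Definition 3.1 (Strict equilibrium).** Such a profile $\pi^*$ is a *strict equilibrium* if, for every player $i$, every $\alpha\in D_i$ has positive *loss*
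$$L(\alpha):=V_i(\pi^*)-V_i(\alpha,\pi^*_{-i}).$$

This is AMPP's notion of strictness up to equivalence. It allows randomisation off the path, and it includes strict subgame-perfect equilibria.

The mixed and pure minmax values are
$$\underline u_i=\min_{\sigma_{-i}\in\prod_{k\ne i}\Delta(A_k)}\max_{a_i}R_i(a_i,\sigma_{-i}),\qquad \tilde u_i=\min_{a_{-i}}\max_{a_i}R_i(a_i,a_{-i}).$$
Let $W$ be the set of feasible $u$ with $u_i>\underline u_i$ for all $i$. Define $\tilde W\subseteq W$ in the same way using $\tilde u_i$.

## 4 $q$-Replicator: Dynamics and Results

Fix $q>0$. The $q$-gradient $v$ has coordinates
$$v_{i,\alpha}(\pi)=\pi_i(\alpha)^q\big(V_i(\alpha,\pi_{-i})-M_i(\pi)\big),\qquad M_i(\pi)=\frac{\sum_\beta\pi_i(\beta)^qV_i(\beta,\pi_{-i})}{\sum_\beta\pi_i(\beta)^q}.$$
In episode $t\ge1$ the agents update by
$$\pi_{t+1}=\operatorname{proj}_\Pi(\pi_t+\gamma_t\hat v_t),\qquad\gamma_t=\gamma/t,\qquad 0<\gamma\le\tfrac12.$$
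The *learning time* is $\tau_t=\sum_{t'<t}\gamma_{t'}$.

Let $\mathcal F_t$ be the information available when $\pi_t$ has been determined. An estimator is *admissible* if $\hat v_t=v(\pi_t)+U_t+B_t$, where
$$\mathbb E[U_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|U_t\|^2\mid\mathcal F_t]\le Ct^{2\omega},\qquad\|B_t\|\le Ct^{-\chi}.$$
Here $0\le\omega<\frac12$, $\chi>0$, and $C$ does not depend on $\gamma$ or $\pi_1$. These are AMPP's conditions for this stepsize schedule. The admissible choice $\hat v_t=v(\pi_t)$ gives the *exact dynamics*.

**Definition 4.1 (Learnability).** A profile $\pi^*$ with a path is *learnable* if it has a neighbourhood $\mathcal U$ with the following property. For every admissible estimator, every $\eta>0$, all sufficiently small $\gamma$ and all $\pi_1\in\mathcal U$,
$$\mathbb P\big(\operatorname{dist}(\pi_t,\Psi(\pi^*))\to0\big)\ge1-\eta.$$

This is the convergence property in AMPP's theorem. Proofs of the results below are in Appendix A.

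### 4.1 Main Results: $q<2$

**Theorem 4.2.** *Let $0<q<2$. Every strict equilibrium $\pi^*$ is learnable. Moreover, $\mathcal U$ can be chosen so that, on the same event of probability at least $1-\eta$, the process stays in any prescribed neighbourhood of $\pi^*$. Conversely, for every $q>0$, a learnable pure profile is a strict equilibrium.*

**Theorem 4.3 (Folk Theorem).** *Let $0<q<2$, $u\in W$ and $\varepsilon>0$. There is $\delta^*<1$ such that, for every $\delta>\delta^*$ and all sufficiently large $\ell$, some learnable strict equilibrium has payoff within $\varepsilon$ of $u$. If $u\in\tilde W$, it can be taken to be pure.*

### 4.2 Main Results: $q\ge2$

Fix a player $j$, an action $m\in A_j$ and a number $\bar v$. For $k\ne j$ let $\bar u_k=\max_{a_{-j}}R_k(m,a_{-j})$. Define the set of *offers*
$$\mathcal O=\{w\in\mathbb R^n:\ w_j>\bar v,\ \ w_k>\bar u_k\text{ for all }k\ne j\}.$$
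An offer pays $j$ more than $\bar v$. It pays each other player more than they could earn if $j$ played $m$ for ever.

**Theorem 4.4 (Anti-Folk Theorem).** *Let $q\ge2$, and fix $j$, $m$ and $\bar v$. There are $\delta^*<1$ and $K\in\mathbb N$ with the following property. Let $\delta>\delta^*$, and let $\pi^*$ be a strict equilibrium with $V_j(\pi^*)\le\bar v$. If $n\ge3$, assume that $\pi^*$ is pure. Suppose that one of the following holds.*

*(a) $\ell>n$, and $R(a),R(a')\in\mathcal O$ for two profiles $a,a'$ that differ in exactly one player's action.*

*(b) $\mathcal O$ contains a feasible payoff, and the path of $\pi^*$ has length at most $\ell-K$.*

*Then $\pi^*$ is not learnable. More precisely, every neighbourhood of $\pi^*$ contains an initial profile from which, under the exact dynamics with any $\gamma\le\frac12$, the probability of the path tends to zero and $\lim_tV_j(\pi_t)>\bar v$.*

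Case (a) places no restriction on the path. Case (b) restricts only the path, so punishments may use all $\ell$ periods of recall.

In the proof, a rare strategy of player $j$ makes an offer, and the other players signal acceptance one after another. Making the offer is initially costly, so its weight falls. When $q\ge2$ the weight falls slowly enough for the last player to learn to accept. The preceding player then learns to accept, and so on, until the offer becomes profitable for $j$.

**Corollary 4.5.** *Let $q\ge2$.*

1. *Consider the Cournot game with $A_i=\{0,\dots,10n\}$ and $R_i(a)=a_i(10n-\sum_ka_k)^+$. There is $\delta^*<1$ such that no pure profile is learnable for any $\delta>\delta^*$ and any $\ell>n$. For $n=2$, the same holds for all strict equilibria.*

2. *Consider any two-player game and any $u\in\tilde W$ other than $(\max R_1,\max R_2)$. There are $\varepsilon>0$, $\delta^*<1$ and $K$ such that, for $\delta>\delta^*$, no strict equilibrium with payoff within $\varepsilon$ of $u$ and path length at most $\ell-K$ is learnable.*

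In the Cournot game, $\tilde W$ has non-empty interior. The number of pure profiles with $\ell\le n$ is finite and independent of $\delta$, so these profiles cannot approximate $\tilde W$ to arbitrary accuracy. Thus, for $q>0$, **learnable pure profiles give a Folk Theorem in every finite game if and only if $q<2$.**

## 5 Fully Mixed Initial Conditions

The initial profiles in Theorem 4.4 lie on the boundary of $\Pi$. By continuity, nearby fully mixed profiles also lead to episodes in which the path is very unlikely, although these trajectories might later return. We now ask whether *any* fully mixed trajectory can remain near $\pi^*$.

In this section there are two players $i$ and $j$, the dynamics are exact, and $q\ge2$. Put $\theta=1/(q-1)\in(0,1]$. For a strict equilibrium $\pi^*$ and $\beta\in C_i$, define
$$G_i(\beta)=\sum_{\alpha\in D_j}L(\alpha)^{-\theta}\,V_i(\beta,\alpha).$$

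**Definition 5.1 ($q$-credibility).** The equilibrium $\pi^*$ is *$q$-credible* if, for both players $i$, every strategy in the support of $\pi_i^*$ maximises $G_i$ over $C_i$. A pure $q$-credible equilibrium is *strictly $q$-credible* if every maximiser generates the same play as $\pi^*_i$ against every pure strategy of $j$.

**Theorem 5.2.** *Let $\pi^*$ be a strict equilibrium.*

1. *If $\pi^*$ is not $q$-credible, it has a neighbourhood in which no fully mixed trajectory eventually remains.*
2. *If $\pi^*$ is pure and strictly $q$-credible, then every neighbourhood of $\pi^*$ contains a non-empty open set of initial profiles whose trajectories remain in that neighbourhood and converge to $\Psi(\pi^*)$.*

Subgame perfection tests a punishment against an opponent who returns to equilibrium play. In contrast, $q$-credibility tests it against a weighted population of all deviating strategies. With long recall, most of these behave like random noise. This suggests a different threat point.

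Suppose that $i$ has a unique best reply $b$ to the uniform distribution on $A_j$, and let
$$\hat u_j=\max_{a_j}R_j(b,a_j).$$
In the language of Stahl and Wilson (1995), this is what a level-2 player earns against a level-1 player. For $a\in A_i$ and $\lambda\in[0,\infty]$, let $\sigma^a_\lambda\in\Delta(A_j)$ be proportional to $\exp(\lambda R_j(a,\cdot))$, with $\lambda=\infty$ understood as a limit. Call $b$ *exploitable* if
$$R_i(b,\sigma^b_\lambda)<R_i(b,\sigma^b_0)\qquad\text{for all }\lambda\in(0,\infty].$$
Finally, the *margin* of $\pi^*$ is the least loss of a strategy that deviates in the first period.

**Theorem 5.3.** *Suppose that $b$ is unique and exploitable, and let $\varepsilon>0$. There is $\delta^*<1$ such that the following holds for every $\delta>\delta^*$ and all sufficiently large $\ell$. Every pure $q$-credible strict equilibrium with margin at least $\delta^{\ell/4}$ satisfies $V_j(\pi^*)\ge\hat u_j-\varepsilon$.*

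**Example 5.4 (Bertrand duopoly).** Prices are $1,\dots,5$ and demand at price $p$ is $6-p$. The cheaper firm serves the market, and ties are split.

Against a uniform rival, the five prices earn $4.5,\ 5.6,\ 4.5,\ 2.4,\ 0.5$. Hence $b=2$ and $\hat u_j=5$. This action is exploitable, since
$$R_i(b,\sigma^b_\lambda)=\frac{4e^{4\lambda}+24}{e^{5\lambda}+e^{4\lambda}+3}<5.6\qquad(0<\lambda\le\infty).$$
Joint profit is at most $9$, so some firm earns at most $4.5<\hat u_j$.

Thus, for patient firms with long recall, no fully mixed trajectory remains near any pure strict equilibrium with margin at least $\delta^{\ell/4}$. For $q<2$ all of these equilibria are learnable. They include the pure equilibria constructed for Theorem 4.3, whose margins are bounded below independently of $\ell$.

## 6 Remarks

**A small counterexample.** Let two players choose from $\{1,2,3\}$. Both receive $x$ if both choose $x$, and both receive $0$ otherwise. Always playing $2$ is a strict subgame-perfect equilibrium with payoff in $\tilde W$. By Theorem 4.4(b), with $m=1$ and $\bar v=2$, it is not learnable when $q\ge2$ and $\delta$ and $\ell$ are large.

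Here the departure is permanent for fully mixed trajectories too. The common payoff $V$ is smooth and satisfies
$$\langle\nabla V,v\rangle=\sum_{i,\alpha}\pi_i(\alpha)^q\big(V(\alpha,\pi_{-i})-M_i\big)^2\ge\|v\|^2,$$
so it is non-decreasing along the exact dynamics for small $\gamma$. By continuity, every neighbourhood of the equilibrium contains an open set of initial profiles from which $V$ rises above $2$ and never falls again.

**On the variational inequality.** AMPP's mixed-strategy argument uses their condition C′(ii), which asserts that $\langle v(\pi),\pi-\pi^*\rangle<0$ near $\pi^*$ and outside $\Psi(\pi^*)$. Consider the face in Part Three of Appendix A.4, with two players and small mutant weights $x_1,x_2$. There the inner product is at least $cx_1x_2^{q+1}-Cx_1^{q+1}$ for some $c,C>0$. This is positive when $x_1^q\ll x_2^{q+1}$, so the condition can fail for every $q>0$. The proof of Theorem 4.2 allows outward motion and bounds its total.

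**Behavioural strategies.** In the later revision of AMPP, each player holds a mixed action at every history, and the $q$-gradient is formed there from the policy gradient. Define learnability as before. The proof of Theorem 4.2 then shows that, below the threshold, even individual rationality is not required.

**Proposition 6.1.** *Let $0<q<2$ and use behavioural strategies. A profile with a path is learnable if every one-shot deviation on the path strictly loses. Consequently, the approximation in Theorem 4.3 holds, by learnable pure profiles that need not be equilibria, for every feasible $u$ with $u_i>\min_aR_i(a)$ for all $i$.*

## 7 Directions for Future Work

### 7.1 Other basins of attraction

Theorem 5.3 does not exclude convergence to equilibria with randomised punishments or extremely small margins. We do not determine all payoffs that can be reached from some open set of initial profiles when $q\ge2$.

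### 7.2 More players

Theorem 4.4 needs one player whose action limits the payoffs of all the others. Without such a player, the remaining punishers may be able to discipline one another. It would be interesting to know which games with $n\ge3$ retain a Folk Theorem for $q\ge2$.

## 8 Conclusion

For agents who mix over finite-recall strategies, the exponent $q$ decides whether the Folk Theorem can be learnt. When $q<2$, deviations vanish quickly enough to leave any strict deterrent intact. When $q\ge2$, even vanishing deviations can retrain the punishers completely. Replicator and log-barrier learners share the same local convergence to strict one-shot equilibria, yet in a repeated oligopoly their learnable payoffs differ sharply.

## References

Abbadi, O., Laraki, R. and Mertikopoulos, P. (2026). What preferences can—and cannot—predict in multi-agent online learning. arXiv:2608.13810.

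Ashkenazi-Golan, G., Mergoni Cecchelli, D., Plumb, E. and Possnig, C. (2024, subsequently revised). The bounds of algorithmic collusion: $Q$-learning, gradient learning, and the Folk Theorem. arXiv:2411.12725.

Aumann, R. and Sorin, S. (1989). Cooperation and bounded recall. *Games and Economic Behavior* 1.

Barlo, M., Carmona, G. and Sabourian, H. (2016). Bounded memory Folk Theorem. *Journal of Economic Theory* 163.

Boone, V. and Mertikopoulos, P. (2023). The equivalence of dynamic and strategic stability under regularized learning in games. arXiv:2311.02407.

Calvano, E., Calzolari, G., Denicolò, V. and Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110.

Cressman, R. and Schlag, K. (1998). The dynamic (in)stability of backwards induction. *Journal of Economic Theory* 83.

Evans, R. and Thomas, J. (1997). Reputation and experimentation in repeated games with two long-run players. *Econometrica* 65.

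Fine, N. and Wilf, H. (1965). Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16.

Fudenberg, D. and Kreps, D. (1995). Learning in extensive-form games I. *Games and Economic Behavior* 8.

Gale, J., Binmore, K. and Samuelson, L. (1995). Learning to be imperfect: the ultimatum game. *Games and Economic Behavior* 8.

García, J. and van Veelen, M. (2016). In and out of equilibrium I. *Journal of Economic Theory* 161.

Giannou, A., Lotidis, K., Mertikopoulos, P. and Vlatakis-Gkaragkounis, E. (2022). On the convergence of policy gradient methods to Nash equilibria in general stochastic games. *NeurIPS*.

Laroche, R. and Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. *NeurIPS*.

Mertikopoulos, P. and Sandholm, W. (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41.

Mertikopoulos, P. and Sandholm, W. (2018). Riemannian game dynamics. *Journal of Economic Theory* 177.

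Myerson, R. (1978). Refinements of the Nash equilibrium concept. *International Journal of Game Theory* 7.

Ritzberger, K. and Weibull, J. (1995). Evolutionary selection in normal-form games. *Econometrica* 63.

Robson, A. (1990). Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144.

Stahl, D. and Wilson, P. (1995). On players' models of other players. *Games and Economic Behavior* 10.

van Damme, E. (1987). *Stability and Perfection of Nash Equilibria*. Springer.

## Appendix A: Proofs

Throughout, $c$ and $C$ denote positive constants. We write $\pi_t(\alpha)$ for the weight that the owner of a pure strategy $\alpha$ puts on it in episode $t$.

### A.1 Proof of Theorem 4.2

Let $p(\pi)$ be the Euclidean projection of $\pi$ onto $\Psi(\pi^*)$, and let $d(\pi)=\|\pi-p(\pi)\|$. Put $r=\min(1,q)$. Since $q<2$, we have $r>q-1$.

**Part One: the vector field.** We claim that, on a small ball around $\pi^*$,
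$$\langle v(\pi),\pi-p(\pi)\rangle\le-c\,d(\pi)^{q+1},\qquad\|v(\pi)\|\le C\,d(\pi)^r.\tag{1}$$

Let $Q_i=\pi_i(D_i)$ and $Q=\sum_iQ_i$. The projection sets the deviating coordinates to zero and adds $Q_i/|C_i|$ to each conforming coordinate of player $i$. Hence $d(\pi)$ and $Q$ agree up to constant factors.

For $\beta\in C_i$ we have $|V_i(\beta,\pi_{-i})-V_i(\pi^*)|\le Q$. The denominator of $M_i$ is bounded below, so $|M_i(\pi)-V_i(\pi^*)|\le CQ^r$. Therefore $|v_{i,\beta}|\le CQ^r$. Also $|v_{i,\alpha}|\le Q^q$ for $\alpha\in D_i$. This proves the second inequality.

By strictness and continuity, $v_{i,\alpha}\le-c\,\pi_i(\alpha)^q$ near $\pi^*$ for $\alpha\in D_i$. Each player's coordinates of $v$ sum to zero, so
$$\langle v,\pi-p(\pi)\rangle=\sum_i\sum_{\alpha\in D_i}v_{i,\alpha}\Big(\pi_i(\alpha)+\frac{Q_i}{|C_i|}\Big)\le-c\sum_i\sum_{\alpha\in D_i}\pi_i(\alpha)^{q+1}.$$
This proves the first inequality.

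**Part Two: the noise.** Fix any $\rho>0$ such that (1) holds on the closed $\rho$-ball around $\pi^*$. Let $T\le\infty$ be the first episode outside this ball, and write $d_t=d(\pi_t)$. Projection onto $\Pi$ is non-expansive, so for $t<T$,
$$d_{t+1}^2\le d_t^2-2c\gamma_td_t^{q+1}+e_t,\tag{2}$$
$$\|\pi_{t+1}-\pi^*\|^2\le\|\pi_t-\pi^*\|^2+C\gamma_td_t^r+e_t'.\tag{3}$$
Here
$$e_t=2\gamma_t\langle U_t+B_t,\pi_t-p(\pi_t)\rangle+\gamma_t^2\|\hat v_t\|^2,$$
and $e'_t$ is the same expression with $\pi^*$ in place of $p(\pi_t)$.

Choose $0<\kappa<\min(\chi,\frac12-\omega)$, and put $S_t=\gamma^{-1}\sum_{k\le t}k^\kappa e_k$. Its three parts are controlled as follows.

- The martingale part has total variance at most $C\sum_kk^{2\kappa+2\omega-2}<\infty$.
- The bias part is at most $C\sum_kk^{\kappa-1-\chi}<\infty$ in absolute value.
- The remaining part is non-negative, with expectation at most $C\sum_kk^{\kappa+2\omega-2}<\infty$.

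By Doob's inequality, $\mathbb E\sup_t|S_t|$ is bounded uniformly in $\gamma$ and $\pi_1$. The same holds for $e'$. Markov's inequality and summation by parts now give a constant $K_\eta$ such that, with probability at least $1-\eta$,
$$\Big|\sum_{k=t}^{t'}e_k\Big|,\ \Big|\sum_{k=t}^{t'}e'_k\Big|\le K_\eta\gamma\,t^{-\kappa}\qquad\text{for all }t\le t'.\tag{4}$$
We work on this event.

**Part Three: decay of deviations.** Since $r>q-1$, we can choose $\nu$ with $\nu r>1$ and $\nu(q-1)\le1$. Suppose that $\|\pi_1-\pi^*\|\le\varepsilon$. With $c$ as in (2), set
$$\lambda=\frac{c\,\varepsilon^{q-1}}{2\nu},\qquad y_t=\varepsilon^2(1+\lambda\tau_t)^{-2\nu}.$$
The mean value theorem and $\nu(q+1)\le2\nu+1$ give
$$y_t-y_{t+1}\le c\gamma_t\,y_t^{(q+1)/2}.\tag{5}$$
Since $\tau_t\le1+\log t$, every sufficiently small $\gamma$ satisfies both $K_\eta\gamma t^{-\kappa}\le y_t/4$ and $y_{t+1}\ge\frac34y_t$ for all $t$.

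We claim that $d_t^2\le2y_t$ for all finite $t\le T$. Let $t_0\le t$ be the last episode with $d_{t_0}^2\le y_{t_0}$. One exists because $d_1\le\varepsilon$. If $t_0=t$ there is nothing to prove. Otherwise, sum (2) from $t_0$ to $t-1$, using (5) for the episodes after $t_0$ and (4) for the errors:
$$d_t^2\le y_{t_0}-2(y_{t_0+1}-y_t)+\tfrac14y_{t_0}\le2y_t.$$

**Part Four: confinement.** Since $\nu r>1$, comparison with an integral yields
$$\sum_{t<T}\gamma_td_t^r\le C\varepsilon^r(1+1/\lambda)\le C(\varepsilon^r+\varepsilon^{r+1-q}).$$
If $T$ were finite, (3) and (4) would give
$$\|\pi_T-\pi^*\|^2\le\tfrac54\varepsilon^2+C(\varepsilon^r+\varepsilon^{r+1-q}).$$
All the exponents are positive. Choose $\varepsilon$, independently of $\eta$ and of the estimator, so that the right side is below $\rho^2$. Then $T=\infty$, and $d_t^2\le2y_t\to0$.

**The converse.** Suppose that $\pi^*$ is pure and that $L(\alpha)\le0$ for some $\alpha\in D_i$. Start by moving a small weight from $\pi_i^*$ to $\alpha$. Under the exact dynamics the other players never move, and the weight on $\alpha$ never falls. So $\pi^*$ is not learnable. ∎

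### A.2 Proofs of Theorem 4.3 and Proposition 6.1

**Proof of Theorem 4.3.** Choose a cycle of $p$ action profiles whose average reward is within $\varepsilon/2$ of $u$ and exceeds each $\underline u_j$ by more than $3\zeta$, for some $\zeta>0$. The path will repeat this cycle. For $\delta$ close to one, $1-\delta<\zeta$, and all continuation payoffs along the path are within $\varepsilon$ of $u$ and exceed each $\underline u_j+3\zeta$. Choose $S$ with $\delta^S<\zeta$, and let $\ell\ge S+p$.

In a history of length less than $\ell$, the *expected entry* at position $s$ is the $s$-th profile of the path. In a history of length $\ell$, the expected entry at position $s>p$ is the entry at position $s-p$, and the first $p$ positions are not checked. A *mismatch* is an entry that differs from the expected one. Assign mixed actions to histories as follows.

- If there is no mismatch, play the next expected entry.
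- If the first mismatch involves only player $j$, the other players use their mixed minmax actions against $j$.
- All remaining choices are arbitrary pure actions.

Let $\pi_i^*$ draw its action independently at each history according to these rules. This profile generates the intended path.

Suppose that a deviating strategy of $j$ first leaves the path in period $s$. For $1\le k\le S$, the history in period $s+k$ has its first mismatch at this deviation, which is its $k$-th entry from the end. These $S$ histories are distinct and have not occurred before. The opponents' actions at them are therefore fresh draws from the minmax profile. Player $j$'s continuation payoff from period $s$ is at most
$$(1-\delta)+\underline u_j+\delta^S<\underline u_j+2\zeta.$$
Hence $\pi^*$ is strict, with margin at least $\zeta$, and Theorem 4.2 applies. For $u\in\tilde W$, use $\tilde u_j$ and pure minmax actions throughout. ∎

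**Proof of Proposition 6.1.** Up to a constant factor, the policy gradient at $(h,a_i)$ is the discounted occupancy of $h$ times the continuation value of playing $a_i$ there. The set $\Psi(\pi^*)$ now consists of the profiles that choose the path's actions on $P$. The distance $d$ to it is comparable to the total probability of deviating actions on $P$.

Near $\pi^*$, occupancies on $P$ are bounded below. The computation in Part One of Appendix A.1, applied at each $h\in P$ with a single conforming action, gives the first inequality in (1). The coordinates of $v$ on $P$ are $O(d^q)$. Those outside $P$ are $O(d)$, because the occupancies there are $O(d)$. So (1) holds, and Parts Two to Four use nothing else about $v$.

For the payoff statement, use the construction above with $\min_aR_j(a)$ in place of $\underline u_j$. After a mismatch by $j$, let *all* players, including $j$, play a profile that minimises $R_j$. The same estimate shows that every one-shot deviation on the path strictly loses. ∎

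### A.3 Two Estimates for $q\ge2$

**Lemma A.1.** *Let $q\ge2$. The exact dynamics preserve supports. For $\alpha,\beta$ in the support of player $i$, the following hold.*

*(i) With an error bounded in terms of $q$ alone,*
$$\pi_t(\alpha)^{1-q}-\pi_t(\beta)^{1-q}=\pi_1(\alpha)^{1-q}-\pi_1(\beta)^{1-q}+(q-1)\sum_{k<t}\gamma_k\big[V_i(\beta,\pi_{-i,k})-V_i(\alpha,\pi_{-i,k})\big]+O(1).$$
*In particular, if the sum tends to $+\infty$, then $\pi_t(\alpha)\to0$.*

*(ii) Suppose that, in episode $t$, the payoffs of the strategies in $i$'s support differ by at most $\xi_t\in[0,1]$. If $\sum_t\gamma_t\xi_t=\infty$, then $\sum_t\gamma_t\xi_t\pi_t(\alpha)=\infty$.*

**Proof.** Before projection, a weight $x$ becomes $x^+=x+\gamma_tx^qg$, where $g=V_i(\alpha,\pi_{-i,t})-M_i(\pi_t)\in[-1,1]$. Thus $x/2\le x^+\le3x/2$, and the weights still sum to one. The projection is inactive and supports are preserved.

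Taylor's theorem gives
$$(x^+)^{1-q}=x^{1-q}-(q-1)\gamma_tg+O(\gamma_t^2x^{q-1}g^2).$$
Subtracting the identities for $\alpha$ and $\beta$ cancels $M_i$. Summing over episodes proves (i).

In (ii) we have $|g|\le\xi_t$. With $N_t=\sum_{k<t}\gamma_k\xi_k$, the same expansion gives $\pi_t(\alpha)^{1-q}\le C(1+N_t)$. Hence
$$\sum_t\gamma_t\xi_t\pi_t(\alpha)\ge c\sum_t\frac{N_{t+1}-N_t}{(1+N_t)^{1/(q-1)}}\ge c\int_0^\infty\frac{dx}{(1+x)^{1/(q-1)}}=\infty.\qquad∎$$

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

A handshake must avoid the histories in $P$, and $P$ may be exponentially large in $\ell$. The next lemma shows that strictness always leaves room.

**Lemma A.2.** *Let $\pi^*$ be a strict equilibrium, let $y\in A^{\ell-1}$, and let $a,a'$ differ in exactly one player's action. Then at most one of $ya$ and $ya'$ lies in $P$.*

**Proof.** Suppose that both do, and let $k$ be the player concerned. For $x\in\{a,a'\}$ put $J(x)=(1-\delta)R_k(x)+\delta V_k(yx)$, where $V_k(yx)$ is the continuation payoff along the path from $yx$. By symmetry, assume $J(a')\ge J(a)$.

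There is a history $g\in P$ that ends in $y$ and at which the path plays $a$. Take a conforming strategy of $k$ and change its action at $g$ to $a_k'$. The resulting play stays in $P$. By telescoping, the change in $k$'s payoff is the sum of $\delta^{s-1}(J(a')-J(a))$ over the periods $s$ in which this play visits $g$. This is non-negative, contradicting strictness. ∎

**Proof of Theorem 4.4.** Relabel the players so that $j=1$.

**Part One: the handshake play.** We construct a play $z=(z^1,z^2,\dots)$ with histories $g^1=\varnothing,g^2,\dots$. With $Z=\{g^s:s\ge2\}$, it will have two properties.

- **(Z1)** $Z\cap P=\varnothing$, and $z^s$ is a function of $g^s$.
- **(Z2)** Suppose that a play first differs from $z$ in period $s\ge2$, and that player 1 plays $m$ in all later periods. Then none of its histories from period $s+1$ onwards lies in $Z$.

If $\pi^*$ is pure, then for $s\le n$ let $z^s$ be $\pi^*(g^s)$ with player $s$'s action changed. If $n=2$ and $\pi^*$ is not pure, define $z^1$ in the same way and choose $z^2$ arbitrarily.

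Histories of length less than $\ell$ are complete records, and $z^1$ differs from the first profile of the path. So both properties need checking only for histories of length $\ell$. We define the rest of $z$ in each case.

*Case (a).* For $s>n$, put $z^s=a$ if $f(g^s,a)\notin P$, and $z^s=a'$ otherwise. Lemma A.2 gives (Z1).

Since $\ell>n$, every history of length $\ell$ in $Z$ ends in $a$ or $a'$, and its last entry is determined by its other entries. The history immediately after a departure from $z$ is therefore not in $Z$. Later histories end in a profile in which player 1 plays $m$. Such a profile is neither $a$ nor $a'$, since its reward is not in $\mathcal O$. This proves (Z2).

*Case (b).* The set $\mathcal O$ is open. We may assume that the feasible set is not a single point, since otherwise no profile has $V_1(\pi^*)\le\bar v$. So we can fix two cycles of action profiles with distinct average rewards, both in $\mathcal O$. Let $K$ be $n$ plus twice the longer cycle length.

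Let the path have length $\Lambda\le\ell-K$, with period $p\le\Lambda$. One of the two cycles, say of length $p'$, has an average reward different from the long-run average of the path. Let $z$ repeat that cycle from period $n+1$. At a history of length $\ell$, the next entry of $z$ is then the entry played $p'$ periods earlier.

In a history of length $\ell$ in $Z\cap P$, the last $p+p'$ entries would lie in the periodic parts of both plays. By Fine and Wilf (1965), a word of length $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. The two average rewards would then be equal, a contradiction. This proves (Z1).

For (Z2), note that the last $2p'$ entries of any history of length $\ell$ in $Z$ follow the cycle. Consider the departing play just after period $s'\ge\max(s,\ell)$.

- If $s'\ge s+p'$, player 1 has played $m$ in each of the last $p'$ periods. This cannot happen along a cycle whose average reward is in $\mathcal O$.
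- If $s'<s+p'$, then $s-p'>n$. The entries from periods $s-p'$ and $s$ differ, and both are among the last $2p'$ entries.

In neither case is the history in $Z$.

**Part Two: payoffs.** As $\delta\to1$, all continuation payoffs of $z$ approach a fixed compact subset of $\mathcal O$, uniformly in $\ell$ and $\pi^*$. In case (a) this set is the segment from $R(a)$ to $R(a')$. In case (b) it consists of the two cycle averages. Hence there are $\zeta>0$ and $\delta^*<1$ such that, for $\delta>\delta^*$, every continuation payoff $w$ of $z$ satisfies
$$w_1>\bar v,\qquad w_k>\bar u_k+\zeta>\bar u_k+(1-\delta^n)\quad(k\ge2).\tag{6}$$

Let $\mu_1$ be the pure strategy of player 1 that follows $z$ on $Z\cup\{\varnothing\}$ and plays $m$ elsewhere.

**Part Three: dynamics for pure $\pi^*$.** For $k\ge2$, let $\mu_k$ follow $z$ on $Z$ and $\pi_k^*$ elsewhere. Call $\mu_1,\dots,\mu_n$ the *mutants*.

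Suppose that each player $k$ uses either $\pi_k^*$ or $\mu_k$. Let $l$ be the first player who does not use the mutant, with $l=n+1$ if all do. The resulting payoff vector depends only on $l$, and we call it $w^l$. There are three cases.

- If $l=1$, play follows the path, by (Z1).
- If $2\le l\le n$, play follows $z$ before period $l$ and equals $\pi^*(g^l)\ne z^l$ in period $l$. By (Z2) it never returns to $Z$. From then on player 1 plays $m$ and all the others follow $\pi^*$. Thus $w^l_l\le(1-\delta^n)+\bar u_l$.
- If $l=n+1$, the play is $z$.

By (6), $w_k^{n+1}>w_k^k$ for every $k$, including $k=1$.

Start with any weights $x_k\in(0,1)$ on $\mu_k$ and $1-x_k$ on $\pi_k^*$. Such profiles lie arbitrarily close to $\pi^*$. The payoff advantage of $\mu_k$ over $\pi_k^*$ is $\xi_k\Delta_k$, where
$$\xi_k=x_1\cdots x_{k-1},\qquad \xi_1=1.$$
The factor $\Delta_k\in[-1,1]$ is a continuous function of $x_{k+1},\dots,x_n$. It equals $w_k^{n+1}-w_k^k>0$ when these are all one.

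We use two inductions. First, Lemma A.1(ii) and upward induction on $k$ give $\sum_t\gamma_t\xi_{k,t}=\infty$ for every $k$.

Second, suppose that $x_{l,t}\to1$ for all $l>k$, which is vacuous for $k=n$. Then $\Delta_k$ has a positive limit, so Lemma A.1(i) gives $x_{k,t}\to1$. By downward induction, all mutant weights tend to one. Play converges to $z$, and the conclusion follows from (6).

**Part Four: dynamics for $n=2$ and general $\pi^*$.** Start near $\pi^*$, with supports $C_1\cup\{\mu_1\}$ and $C_2$. Write $x_t=\pi_t(\mu_1)$. A strategy $\beta\in C_2$ earns
$$(1-x_t)V_2(\pi^*)+x_tV_2(\mu_1,\beta).$$
By (Z1), some $\beta\in C_2$ generates $z$ against $\mu_1$. Any $\beta\in C_2$ that does not must first depart from $z$ in a period $s\ge2$. By (Z2), its continuation payoff from that period is at most $(1-\delta)+\bar u_2$. By (6), it is strictly worse against $\mu_1$.

Lemma A.1(ii) gives $\sum_t\gamma_tx_t=\infty$, so these worse strategies die out by Lemma A.1(i). The payoff of $\mu_1$ then converges to player 1's payoff from $z$, which exceeds $\bar v$. Every strategy in $C_1$ earns exactly $V_1(\pi^*)\le\bar v$. Lemma A.1(i) now gives $x_t\to1$. ∎

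**Proof of Corollary 4.5.** In the Cournot game, total profit is at most $25n^2$. So every profile gives some firm $j$ at most $\bar v=25n$. Take $m=10n$, which gives $\bar u_k=0$. Let every other firm produce $1$, and let $j$ produce either $4n$ or $5n$. In both profiles $j$ earns more than $20n^2>\bar v$, and every other firm earns a positive profit. Theorem 4.4(a) applies, with the largest $\delta^*$ over the choices of $j$. Pure profiles that are not strict equilibria are excluded by Theorem 4.2.

For the second statement, choose $j$ with $u_j<\max R_j$, and let $m$ hold the other player to their pure minmax value. Moving $u$ slightly towards a reward vector that is best for $j$ gives a feasible $w\in\tilde W$ with $w_j>u_j$. Put $\varepsilon=(w_j-u_j)/2$ and $\bar v=u_j+\varepsilon$, and apply Theorem 4.4(b). ∎

### A.5 Proof of Theorem 5.2

**Part One.** Suppose that a fully mixed trajectory eventually remains within distance $\rho$ of $\pi^*$, where $\rho$ is small. Apply Lemma A.1(i) to $\alpha\in D_j$ and a strategy in the support of $\pi^*_j$. This gives
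$$\pi_t(\alpha)^{1-q}=(q-1)\tau_t\big(L(\alpha)+O(\rho)\big)$$
for all large $t$. The constant in $O(\rho)$ does not depend on the trajectory.

Two strategies $\beta,\beta'\in C_i$ earn the same against $C_j$. Hence, for all large $t$,
$$V_i(\beta,\pi_{j,t})-V_i(\beta',\pi_{j,t})=\big((q-1)\tau_t\big)^{-\theta}\big(G_i(\beta)-G_i(\beta')+O(\rho)\big).\tag{7}$$

If $\pi^*$ is not $q$-credible, choose $\beta'$ in the support of some $\pi^*_i$ and $\beta\in C_i$ with $G_i(\beta)>G_i(\beta')$. For small $\rho$, the right side of (7) is at least $c\tau_t^{-\theta}$. Since $\theta\le1$, we have $\sum_{t\ge2}\gamma_t\tau_t^{-\theta}=\infty$. Lemma A.1(i) gives $\pi_t(\beta')\to0$. This is impossible once $\rho<\pi_i^*(\beta')$.

**Part Two.** Let $\pi^*$ be pure and strictly $q$-credible, and fix a small $\rho$. Start with a weight in $(\varepsilon,2\varepsilon)$ on every pure strategy other than those of $\pi^*$. This is an open set of initial profiles. Put $X=\varepsilon^{1-q}$.

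Up to and including the first exit from the $\rho$-ball, Lemma A.1(i) gives, for deviating $\alpha$,
$$\pi_t(\alpha)^{1-q}=\pi_1(\alpha)^{1-q}+(q-1)\tau_t\big(L(\alpha)+O(\rho)\big)+O(1).\tag{8}$$
In particular $\pi_t(\alpha)\le3\varepsilon$ when $\varepsilon$ is small.

Once $\tau_t\ge X/\rho$, equation (8) implies (7). From then on, by strict $q$-credibility, no $\beta\in C_i$ earns more than $\pi_i^*$. Before then, the cumulative advantage of $\beta$ is at most $C\varepsilon(1+X/\rho)$, which is $o(X)$ as $\varepsilon\to0$. Lemma A.1(i) gives
$$\pi_t(\beta)^{1-q}\ge(2\varepsilon)^{1-q}-o(X)\qquad(\beta\in C_i\setminus\{\pi_i^*\}).$$
So these weights also stay below $3\varepsilon$. For small $\varepsilon$ there is no exit, and (8) shows that all deviating weights tend to zero. ∎

### A.6 Proof of Theorem 5.3

We first fix constants that depend only on the stage game. Let $\bar r=R_i(b,\sigma_0^b)$, and for $a\ne b$ put
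$$F_a(\lambda)=R_i(b,\sigma^a_\lambda)-R_i(a,\sigma^a_\lambda),\qquad I(\lambda)=\bar r-R_i(b,\sigma_\lambda^b).$$
Since $b$ is the unique best reply to the uniform distribution, there are $\zeta\in(0,1)$ and $\lambda_0>0$ with $F_a\ge\zeta$ on $[0,\lambda_0]$ for all $a\ne b$. Since $b$ is exploitable, $I\ge0$ and
$$I_0:=\inf_{\lambda\ge\lambda_0/2}I(\lambda)>0.$$
Let $k_0=\lceil4/I_0\rceil$. Fix $\delta$ with $\delta^{k_0}\ge\frac12$ and $1-\delta<\varepsilon/2$. Let $\ell$ be large, and put $T=\lfloor\ell/3\rfloor\ge k_0$. Below, $o(1)$ refers to $\ell\to\infty$, uniformly over the equilibria in the statement.

A *punishment history* is a history of length less than $\ell$ in which $j$ deviated in the first period and $i$ always followed $\pi_i^*$.

**Claim.** *The strategy $\pi_i^*$ plays $b$ at every punishment history in periods $2,\dots,2T$.*

The claim proves the theorem. Player $j$ can deviate in the first period and then play a best reply to $b$ for ever. By strictness,
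$$V_j(\pi^*)>(\delta-\delta^{2T})\hat u_j\ge\hat u_j-\varepsilon$$
for large $\ell$.

Suppose that the claim fails. Let $s\le2T$ be the *latest* period with a punishment history $h$ at which $a:=\pi_i^*(h)\ne b$. Let $\beta$ play $b$ at $h$ and at all extensions of $h$ of length less than $\ell$, and agree with $\pi^*_i$ elsewhere. Then $\beta\in C_i$. We show that $G_i(\beta)>G_i(\pi_i^*)$.

**Part One: a formula for the gain.** The strategies $\beta$ and $\pi^*_i$ generate different plays only against those $\alpha$ that reach $h$. Each such $\alpha$ deviates in the first period, so $L(\alpha)\ge\delta^{\ell/4}$. Draw $\alpha$ uniformly from this set. Its actions at all histories other than the proper prefixes of $h$ are independent and uniform.

Let $(a_k,X_k)$ be the actions of $i$ and $j$ in period $s+k$ under $(\pi_i^*,\alpha)$. Thus $a_0=a$.

Against $\beta$, player $j$ also plays $X_0$ in period $s$. In the next $T$ periods, $j$'s actions are read at histories that extend $h$ by a profile in which $i$ played $b$. These histories have length less than $\ell$, because $s+T\le\ell$. They can never occur against $\pi_i^*$. So the actions taken there are uniform even after conditioning on the whole play of $(\pi_i^*,\alpha)$, which determines $L(\alpha)$.

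It follows that $G_i(\beta)-G_i(\pi_i^*)$ is a positive multiple of
$$\frac{\mathbb E[L^{-\theta}Y]}{\mathbb E[L^{-\theta}]}+O\Big(\frac{\delta^T}{1-\delta}\Big),\tag{9}$$
where
$$Y=R_i(b,X_0)-R_i(a,X_0)+\sum_{k=1}^T\delta^k\big(\bar r-R_i(a_k,X_k)\big).$$
Since $|Y|\le1/(1-\delta)$, multiplying $L$ by a factor that is uniformly $1+o(1)$ changes (9) by $o(1)$.

**Part Two: the case $s>T$.** All the strategies $\alpha$ under consideration generate the same play before period $s$. So $L$ varies by at most $\delta^T=o(\delta^{\ell/4})$, and we may replace it by a constant. Under the uniform law, $X_k$ is uniform and independent of $a_k$. Every term in the sum defining $Y$ then has non-negative mean, so $\mathbb EY\ge F_a(0)\ge\zeta$.

**Part Three: the case $s\le T$.** By the choice of $s$, we have $a_k=b$ for $1\le k\le2T-s$. Let $\tilde L$ be the loss computed after setting the deviator's rewards beyond period $2T$ to zero. Then $L\le\tilde L\le L+\delta^{2T}$, so we may replace $L$ by $\tilde L$. For a constant $L_0$,
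$$\tilde L=L_0-(1-\delta)\delta^{s-1}\Big(R_j(a,X_0)+\sum_{k=1}^{2T-s}\delta^kR_j(b,X_k)\Big)>0.$$

Now use the identity
$$\tilde L^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty x^{\theta-1}e^{-x\tilde L}\,dx.$$
It shows that the uniform law of $(X_0,\dots,X_{2T-s})$, reweighted by $\tilde L^{-\theta}$, is a mixture over $\lambda>0$ of product laws. In the law indexed by $\lambda$, we have $X_0\sim\sigma^a_\lambda$ and $X_k\sim\sigma^b_{\lambda\delta^k}$ for $k\ge1$. The mean of $Y$ under that law is
$$F_a(\lambda)+\sum_{k=1}^T\delta^kI(\lambda\delta^k).$$
If $\lambda\le\lambda_0$, this is at least $\zeta$. If $\lambda>\lambda_0$, each of the first $k_0$ terms of the sum is at least $I_0/2$, so the mean is at least $-1+2\ge\zeta$. The mean under the mixture is therefore at least $\zeta$.

In both cases (9) is at least $\zeta-o(1)$, which is positive for large $\ell$. This contradicts $q$-credibility and proves the claim. ∎
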